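# A Nyquist–Shannon Theorem for Confidence Bands: The Critical Window of Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how many random, noise-free observations are needed for a uniformly narrow confidence band around a band-limited function. Let $N$ be the Nyquist number of the observation interval and $n$ the number of uniformly distributed inputs. The minimum-norm band of Csáji and Horváth is shown to shrink uniformly, as $N\to\infty$, if and only if $(n-N)/\sqrt{N\ln N}\to\infty$. Inside this window its width is a random power of $N$. The exponent is given by two independent absorbed Brownian motions, one for each end of the interval, and the limiting probability that the band shrinks has a closed form. A matching lower bound is proved for all confidence bands. Finally, in the narrower window $n-N=O(\sqrt N)$, the logarithm of the width, as a function of the input, converges after scaling to the solution of an obstacle problem driven by a Brownian bridge.

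## I. Introduction

Region estimates of a regression function are needed whenever a model is used for robust decisions. For bounded, band-limited functions, Csáji and Horváth [1] built simultaneous *confidence bands* with finite-sample coverage, by combining minimum-norm interpolation with a data-driven bound on the kernel norm. The construction was refined in [2], [3], and a related one was given for Sobolev spaces in [4]. Strong uniform consistency, for a fixed bandwidth, was recently proved in [5].

These results do not say *how many* observations make a band informative. The natural benchmark, invoked in [1], is the Nyquist–Shannon theorem. A function with frequencies in $[-\eta,\eta]$ has about $N=\eta/\pi$ degrees of freedom on $[0,1]$, and at polynomial accuracy the correction to this count is only $O(\ln^2N)$ [6].

Less is known about *random* inputs. Bass and Gröchenig [7] obtained a stable sampling inequality for concentrated functions from $O(N\ln N)$ points. Seip and Ulanovskii [8] computed the density that governs uniqueness for random sequences on the line. Sharp error rates are available for equispaced inputs [9], [10]. The closest work at the critical density is by Tucci and Whiting [11]. They bounded the smallest singular value of a square random Vandermonde matrix from above, on the scale $e^{-\sqrt N}$, using the conjugate function of a Brownian bridge.

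In this paper we find the exact location, size and shape of the transition. If $n=N+c\sqrt{N\ln N}$ with $c>0$, then the noise-free band of [1] is uniformly narrow with a probability tending to

$$
\big[\,\Phi(\pi c/2-1)-\Phi(-\pi c/2-1)\,\big]^2,
$$

where $\Phi$ is the standard normal distribution function. For $c\le0$ the limit is zero (Theorem 2). No other band has a better rate, except on an event on which it gives up coverage (Theorem 3).

The logarithm comes from the ends of the interval. Already for $n=N+O(\sqrt N)$, the band is exponentially narrow at almost every input (Theorem 4). Near an end, however, the fluctuations of the sample on about $\ln N$ length scales add up to a Brownian motion, and the excess $n-N$ has to keep this motion positive.

## II. Kernels and Potentials

We measure the input in Nyquist units, that is, we multiply it by $N$. The observation interval becomes $\mathcal D\doteq[0,N]$ and the frequency band becomes $[-\pi,\pi]$. We write $L\doteq\ln N$ and $\ln_+t\doteq\ln\max\{t,1\}$, and we let $d(x)$ be the distance of $x$ from $\mathcal D$. The letter $C$ denotes constants independent of $N$, and $N$ is always assumed to be large.

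### A. Paley-Wiener Spaces

Let $\mathcal H$ be the space of real $\mathcal L^2(\mathbb R)$ functions with spectrum in $[-\pi,\pi]$, with the $\mathcal L^2$ norm. Its kernel is $k(x,y)=\sin(\pi(x-y))/(\pi(x-y))$. Its elements are the square-integrable real entire functions of exponential type at most $\pi$. They satisfy $|g(z)|\le\|g\|e^{\pi|\mathrm{Im}\,z|}$ and, on the real line, $|g^{(j)}|\le\pi^j\|g\|$.

For distinct inputs $x_1,\dots,x_n$, let $\mathcal H_0$ be the subspace of functions vanishing at all of them. The *power function* is

$$
p(x)\doteq\sup\{|g(x)|:g\in\mathcal H_0,\ \|g\|\le1\}=\big(1-k_x^{\mathrm T}K^{-1}k_x\big)^{1/2},
$$

where $K$ is the Gram matrix and $k_x=(k(x,x_i))_{i\le n}$. It is also the posterior standard deviation of Gaussian process regression with kernel $k$.

**Lemma 1.** *If $g\in\mathcal H$ and $x$ lies in an interval $U$ of length one, then $|g(x)|\le2L\|g\|_{\mathcal L^2(U)}+\epsilon_N\|g\|$, where $\epsilon_N\to0$ faster than every power of $N$.*

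*Proof.* Let $j=\lceil L\rceil$. The Taylor polynomial of degree $j-1$ at the center of $U$ is within $2^j\|g\|/j!$ of $g$ on $U$. By the Legendre expansion, its maximum on $U$ is at most $j$ times its $\mathcal L^2(U)$ norm. Take $\epsilon_N=(j+1)2^j/j!$. ∎

### B. Green Functions

Given *margins* $a,a'>0$, let $J\doteq(-a,N+a')$ and let $Q$ be its length. Let $\Omega$ be the complex plane with the two slits $\mathbb R\setminus J$ removed. On $\Omega$, the functions

$$
R(z)\doteq\sqrt{(z+a)(N+a'-z)},\qquad \chi(z)\doteq\sqrt{\frac{z+a}{N+a'-z}}
$$

have branches with positive real part, and $|\mathrm{Im}\,z|\le\mathrm{Re}\,R(z)\le|\mathrm{Im}\,z|+Q/2$. The Green function of $\Omega$ with pole $y\in J$ is

$$
G(z,y)=\ln\left|\frac{\chi(z)+\chi(y)}{\chi(z)-\chi(y)}\right|.
$$

For $x,y\in J$, with $w=x+a$ and $v=y+a$, direct calculation gives

$$
G(x,y)=\ln\frac{\big(\sqrt{w(Q-v)}+\sqrt{v(Q-w)}\big)^2}{Q\,|x-y|}\le\ln\frac{Q}{|x-y|},\tag{1}
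$$

$$
\partial_yG(x,y)=\frac{R(x)}{R(y)(x-y)},\qquad\int_JG(x,y)\,\mathrm dy=\pi R(x).\tag{2}
$$

At a point $x$ of a slit, the normal derivative of $G(\cdot,y)$ is $R(y)/(|x-y|\,|R(x)|)$.

For a finite measure $\nu$ with compact support in $J$, we define the *potential*

$$
V_\nu(z)\doteq\int G(z,y)\,\mathrm d\nu(y)-\pi\,\mathrm{Re}\,R(z),
$$

extended by zero to the slits. We write $V$ when $\nu=\sum_k\delta_{x_k}$. The function $V_\nu+\pi|\mathrm{Im}\,z|$ is lower semicontinuous, bounded below and harmonic off the real line. Therefore

$$
V_\nu(z)\ge\int_{\mathbb R}V_\nu\,\mathrm d\omega_z-\pi|\mathrm{Im}\,z|,\tag{3}
$$

where $\omega_z$ is the Cauchy distribution with location $\mathrm{Re}\,z$ and scale $|\mathrm{Im}\,z|$.

## III. Confidence Bands at the Nyquist Rate

### A. Main Assumptions

**A0.** *The inputs $x_1,\dots,x_n$ are i.i.d. uniform on $\mathcal D$, and the outputs are $y_k=f_*(x_k)$.*

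**A1.** *We have $f_*\in\mathcal H$, $|f_*|\le1$ on $\mathcal D$, and $\int_{\mathbb R\setminus\mathcal D}f_*^2\le N\delta_0$ for a known $\delta_0>0$.*

**A2.** *We have $N\to\infty$ and $(n-N)/\sqrt{NL}\to c\in\mathbb R$.*

Assumptions A0 and A1 are those of the noise-free problem of [1], and the factor $N$ in A1 is due to the change of units. The function $f_*$ may vary with $N$. Assumption A2 describes the critical window. Other sample sizes will be handled by monotonicity.

### B. Objectives and Reliability

A band assigns an interval $I(x)$, possibly empty, to each $x\in\mathcal D$. It has *reliability* $1-\alpha$ if it contains the graph of $f_*$ over $\mathcal D$ with probability at least $1-\alpha$, for every $f_*$ satisfying A1. Its *width*, $W(I)$, is the supremum of the lengths of the intervals.

Let $\bar f$ be the minimum-norm interpolant of the data. The *minimum-norm band* [1], [5] has reliability $1-\alpha$, and its endpoints are

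$$
\bar f(x)\pm p(x)\sqrt{N\kappa-\|\bar f\|^2},\qquad\kappa\doteq\frac1n\sum_{k=1}^ny_k^2+\sqrt{\frac{\ln(1/\alpha)}{2n}}+\delta_0.\tag{4}
$$

The band is empty if the quantity under the first root is negative.

Our aim is to find the width of this band and the smallest width of any reliable band. The answer uses two independent standard Brownian motions, $\beta_1$ and $\beta_2$. Let $Z_j$ be the value at time $1$ of $\pi c/2+\beta_j$ if this process is positive throughout $[0,1]$, and let $Z_j=0$ otherwise. Set

$$
Z\doteq\min\{Z_1,Z_2\}.
$$

If $c\le0$, then $Z=0$. If $c>0$, the reflection principle gives, for $z\ge0$,

$$
q(c,z)\doteq\mathbb P(Z>z)=\big[\,\Phi(\pi c/2-z)-\Phi(-\pi c/2-z)\,\big]^2.\tag{5}
$$

We put $q(c,z)=0$ for $c\le0$.

## IV. Bounding the Width: Fixed Inputs

First we compare the functions of $\mathcal H_0$ with $e^{-V}$. The upper bound is a classical Phragmén–Lindelöf argument, cf. [12].

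**Lemma 2.** *If $g\in\mathcal H_0$, then $|g|\le e^{-V}\sup_{\mathbb R\setminus J}|g|$ on $\Omega$.*

*Proof.* The function

$$
\Psi\doteq e^{\pi R}\prod_k\frac{\chi-\chi(x_k)}{\chi+\chi(x_k)}
$$

has modulus $e^{-V}$ and simple zeros at the inputs. The modulus of the product tends to one at infinity, and $\mathrm{Re}\,R\ge|\mathrm{Im}\,z|$. Thus $g/\Psi$ is analytic and bounded on $\Omega$. Since $|\Psi|=1$ on the slits, the maximum principle for bounded functions gives the claim. ∎

For the converse we use the Ohsawa–Takegoshi theorem [13], in its version for unbounded domains [14]. In one variable it states the following. If $u$ is subharmonic on $\mathbb C$ and $u(z_0)>-\infty$, then there is an entire function $F$ with $F(z_0)=1$ and

$$
\int_{\mathbb C}\frac{|F(z)|^2e^{-2u(z)}}{(1+|z-z_0|^2)^2}\,\mathrm dA(z)\le Ce^{-2u(z_0)},\tag{6}
$$

where $C$ is an absolute constant.

The *left slope* of $V_\nu$ is the limit of $V_\nu(x)/\sqrt{x+a}$ as $x\downarrow-a$. It equals

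$$
\frac2{\sqrt Q}\Big(\int\frac{R(y)}{y+a}\,\mathrm d\nu(y)-\frac{\pi Q}2\Big).\tag{7}
$$

The right slope is defined symmetrically.

**Lemma 3.** *Assume that $\nu\ge\sum_k\delta_{x_k}$ and that both slopes of $V_\nu$ are at most $-1$. Let $x_0\in J$ satisfy $V_\nu(x_0)<\infty$, and put $r=x_0+a+400$. Then there is $g\in\mathcal H_0$ with $g(x_0)=1$ such that, for all real $x$,*

$$
|g(x)|\le\frac{Cr^8}{(1+|x-x_0|)^2}\exp\Big(V_\nu(x_0)-\min_{|z-x|\le2}V_\nu(z)\Big).\tag{8}
$$

*Proof.* The function $-V_\nu$ is subharmonic on $\Omega$. On the slits, the jump of its normal derivative gives $\Delta(-V_\nu)/(2\pi)$ the density

$$
\frac1{|R(x)|}\Big(|x-m|-\frac1\pi\int\frac{R(y)}{|x-y|}\,\mathrm d\nu(y)\Big),
$$

where $m$ is the midpoint of $J$. By (7), the bracket is at least $\sqrt Q/(2\pi)$ at the tips of the slits, and it increases away from them. The tips are removable because $V_\nu$ is continuous there. Hence $-V_\nu$ is subharmonic on $\mathbb C$.

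At distance $s\le Q$ from a tip, the density is at least $1/(2\pi\sqrt{2s})$. The Riesz measure therefore has a part $\sigma$ of mass $4$ in $[-a-400,-a]$. The function

$$
u(z)\doteq-V_\nu(z)-\int\ln|z-y|\,\mathrm d\sigma(y)
$$

is still subharmonic, and $u(x_0)\ge-V_\nu(x_0)-4\ln r$. Averaging over a unit circle gives

$$
u(z)\le-\min_{|\zeta-z|=1}V_\nu(\zeta)-4\ln_+(|z-x_0|-r).
$$

Take $F$ from (6) with $z_0=x_0$. It vanishes at each $x_k$, since $e^{-2u}$ is not integrable near $x_k$. The sub-mean inequality for $|F|^2$ on unit discs, with the last two bounds, gives (8) for $F$ at all complex arguments. By (3), $F$ has exponential type at most $\pi$ and is square-integrable on $\mathbb R$. Set $g(z)=(F(z)+\overline{F(\bar z)})/2$. ∎

## V. Bounding the Width: Random Inputs

In this section A0 and A2 hold. "With high probability" means with probability tending to one, and random $o(1)$ terms tend to zero in probability.

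### A. Fluctuations of the Sample

Let $\rho\doteq n/N$. Define $M(y)\doteq\#\{k:x_k\le y\}-\rho y$ on $\mathcal D$, and $M\doteq0$ elsewhere. Put

$$
\beta_{N,1}(s)\doteq\frac1{\sqrt L}\int_{(N^{1-s},N]}\frac{\mathrm dM(y)}{\sqrt y},\qquad s\in[0,1].
$$

Define $\beta_{N,2}$ in the same way from the reflected inputs $N-x_k$.

**Lemma 4.** *The pair $(\beta_{N,1},\beta_{N,2})$ converges in distribution to $(\beta_1,\beta_2)$. Moreover, with high probability, for all $0\le y\le y'\le N$,*

$$
|M(y')-M(y)|\le C\tau\,(1+y')^{1/4}(1+y'-y)^{1/4},\qquad\tau\doteq L^{1/5}.\tag{9}
$$

*Proof.* Replace the sample size by a Poisson variable of mean $n$. This adds or removes $O_{\mathbb P}(\sqrt N)$ points. As $\mathbb E[x_1^{-1/2}]=2/\sqrt N$, the processes change uniformly by $O_{\mathbb P}(L^{-1/2})$. Discarding $y>N/2$ in the integrals has an effect of the same order.

The two resulting processes are independent and centered, and they have independent increments. Their jumps are at most $L^{-1/2}$, and their variances at time $s$ tend to $s$. The functional central limit theorem [15] gives the first claim.

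For $0\le j\le k\le2+\log_2N$, consider the $2^{k-j}$ dyadic intervals of length $2^j$ in $[0,2^k]$. The increment of $M$ over each has sixth moment at most $C2^{3j}$. The probability that any of these increments, for any $j$ and $k$, exceeds $\tau2^{(j+k)/4}$ in modulus is thus at most

$$
C\tau^{-6}\sum_{j\le k}2^{-(k-j)/2}\le CL\tau^{-6}\to0.
$$

Every interval is a union of at most two dyadic intervals of each length $2^j$ and two pieces of unit intervals. The increment over such a piece is bounded by $\rho$ plus the number of inputs in the unit interval. Summing these bounds gives (9). ∎

By Skorokhod's representation and the transfer theorem [15], we may realize all samples on one probability space, together with $\beta_1,\beta_2$, so that $\beta_{N,j}\to\beta_j$ uniformly, almost surely. We use this realization until Section VI-C. Constants may now depend on the paths of $\beta_1$ and $\beta_2$.

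### B. The Potential of the Sample

Let us introduce

$$
Y_j(w)\doteq\frac{\pi c}2\sqrt{1-\frac wN}+\beta_j\Big(1-\frac{\ln_+w}L\Big),
$$

$$
E_a(w)\doteq\int_0^a\ln\left|\frac{\sqrt w+\sqrt v}{\sqrt w-\sqrt v}\right|\mathrm dv=2\sqrt{aw}+(a-w)\ln\left|\frac{\sqrt w+\sqrt a}{\sqrt w-\sqrt a}\right|.
$$

The function $E_a$ accounts for the absence of inputs from the margin. It satisfies

$$
E_a(w)\le4\sqrt{aw},\qquad\lim_{w\downarrow0}\frac{E_a(w)}{\sqrt w}=4\sqrt a,\qquad E_a(w)\le E_a(a)=2a\ \text{ for }w\ge a.\tag{10}
$$

**Lemma 5.** *Uniformly in $a,a'\in[4,L^2]$ and $w=x+a\in(0,Q/2]$,*

$$
V(x)=2\sqrt{wL}\,\big(Y_1(w)+o(1)\big)-E_a(w)+\sum_k\ln_+\frac1{|x-x_k|}.\tag{11}
$$

*The symmetric formula, with $Y_2$ and $a'$, holds on the right half of $J$.*

*Proof.* By (2),

$$
V(x)=(\rho-1)\pi R(x)-\rho\int_{J\setminus\mathcal D}G(x,y)\,\mathrm dy+\int G(x,y)\,\mathrm dM(y).\tag{12}
$$

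The first term is $\sqrt{wL}\,(\pi c\sqrt{1-w/N}+o(1))$.

On the left margin, (1) shows that $G$ differs from the integrand of $E_a$ by $O(\sqrt{wa}/Q)$. On the right margin, $G=O(\sqrt{wa'}/Q)$. Hence the second term is $-E_a(w)+o(\sqrt w)$.

For the third term, assume (9) and regard $G$ and $M$ as functions of $v=y+a$. Then (9) remains true, $M$ vanishes for $v<4$, and $|M|\le C\tau\sqrt v$. We split the integral at $v=3w/2$.

*The part $v\le3w/2$.* If $w<2$, this part and the sum in (11) both vanish. Let $w\ge2$. The zone $|v-w|<1$ contains $O(\tau w^{1/4})$ inputs, and there $G=\ln(1/|v-w|)+O(\ln w)$. Its contribution is the sum in (11) plus $O(\tau\sqrt w)$.

On $[0,w-1]$ and $[w+1,3w/2]$, integrate by parts using the primitive $M(v)-M(w)$. The boundary terms are $O(\tau\sqrt w)$. By (2) and (9), the integrals are bounded by

$$
C\tau\int_0^{3w/2}w^{1/4}|v-w|^{-3/4}\sqrt{w/v}\,\mathrm dv=O(\tau\sqrt w).
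$$

*The part $v>3w/2$.* Here (2) gives

$$
\big|\partial_v\big(G-2\sqrt{w/v}\big)\big|\le C\sqrt w\,v^{-3/2}\Big(\frac wv+\frac v{\sqrt{Q(Q-v)}}\Big).
$$

Another integration by parts shows that this part equals

$$
2\sqrt w\int_{v>3w/2}v^{-1/2}\,\mathrm dM+O(\tau\sqrt w).
$$

We now return to the variable $y$ and integrate by parts once more. Both the last integral and $\sqrt L\,\beta_{N,1}(1-\ln_+w/L)$ equal

$$
\frac12\int_{\max\{w,2a\}}^NM(y)\,y^{-3/2}\,\mathrm dy+O(\tau\ln a).
$$

Since $\tau\ln L=o(\sqrt L)$, the lemma follows. ∎

In particular, by (10), the left slope of $V$ is

$$
2\sqrt L\,\big(\pi c/2+\beta_1(1)+o(1)\big)-4\sqrt a.\tag{13}
$$

### C. Isolation of the Minimum

When $Z=0$, the potential takes large negative values inside $\mathcal D$. We will need to know that its deepest well is narrow. The argument is in the spirit of the isolation lemma of [16].

**Lemma 6.** *Let $a=a'=L^2$ and $\ell=L^6$. Let $V$ be built from a Poisson process on $\mathcal D$ with constant intensity in $[1/2,2]$. With high probability the following holds. If $V$ attains its minimum over $\mathbb R$ at some $x_0\in[101\ell,N-101\ell]$, then $V(x)>V(x_0)+L^2$ for all real $x$ with $|x-x_0|\ge21\ell$.*

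*Proof.* Consider the intervals $U=[j\ell,(j+1)\ell]$ contained in $[100\ell,N-100\ell]$. Let $U^+$ be the open $20\ell$-neighborhood of $U$, and put

$$
\Delta_U\doteq\inf_{\mathbb R\setminus U^+}V-\inf_UV.
$$

Two intervals with $\Delta_U>0$ are less than $20\ell$ apart, so $\sum_U\mathbb P(\Delta_U>0)\le C$.

Fix $y\in U$. The numerator in (1) varies by a factor of less than two as $x$ ranges over $U^+$, and $G(x,y)$ decreases as $x$ moves away from $y$. Hence $G(x,y)-G(x',y)\ge\ln10$ for $x\in U$ and $x'\notin U^+$. Adding a point to $U$ therefore *decreases $\Delta_U$ by at least one*.

The number $X$ of points in $U$ is Poisson with mean $m\in[\ell/2,2\ell]$. For every integer $j$,

$$
\mathbb P(X=j)\le C\sqrt{L/\ell}\;\mathbb P(X<j)+N^{-4}.\tag{14}
$$

Indeed, for $j<m-4\sqrt{L\ell}$ this follows from the Poisson tail bound. For larger $j$, the ratio $\mathbb P(X=j-i)/\mathbb P(X=j)$ is bounded below for $1\le i\le\sqrt{\ell/L}$.

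Generate the points in $U$ as the first $X$ terms of an i.i.d. sequence. Condition on this sequence and on the points outside $U$. Let $j_*$ be the largest value of $X$ for which $\Delta_U\ge0$, if there is one. Then $0\le\Delta_U\le L^2$ requires $j_*-L^2\le X\le j_*$, while $X<j_*$ implies $\Delta_U>0$. Thus (14) gives

$$
\sum_U\mathbb P(0\le\Delta_U\le L^2)\le(L^2+1)\big(C\sqrt{L/\ell}+N^{-3}\big)\to0.
$$

An interval containing $x_0$ has $\Delta_U\ge0$, which completes the proof. ∎

### D. The Limit Law

We can now determine how large a function that vanishes at the inputs can be on $\mathcal D$, relative to its size outside $\mathcal D$.

**Theorem 1.** *Assume A0 and A2, and let $\varepsilon>0$. The following hold with high probability.*

*(a) If $Z>0$, then every $g\in\mathcal H_0$ satisfies*

$$
\max_{\mathcal D}|g|\le N^{-Z^2/2+\varepsilon}\sup_{\mathbb R\setminus\mathcal D}|g|.
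$$

*(b) There is $g\in\mathcal H_0$ with $\max_{\mathcal D}|g|=1$, $\int_{\mathcal D}g^2\le N^\varepsilon$, and*

$$
\int_{\mathbb R\setminus\mathcal D}(1+d)^2g^2\le\begin{cases}N^{Z^2+\varepsilon}&\text{if }Z>0,\\ N^{-1/\varepsilon}&\text{if }Z=0.\end{cases}
$$

*Consequently, $\max_{\mathcal D}p=N^{-Z^2/2+o(1)}$.*

*Proof.* Suppose first that $Z>0$, so that $c>0$. Then $Y_j(w)\to Z_j$ uniformly for $w\le L^2$. Also, $Y_j\ge\gamma$ on $(0,Q/2]$ for some $\gamma>0$. To see this, note that the square root in $Y_j$ tends to one for $w\le N/L$, while the Brownian term tends to zero for $w\ge N/L$. For margins of order $L$, Lemma 5 therefore gives

$$
V\ge\gamma L^{3/2}\quad\text{at points of $J$ at distance at least $L^2$ from its ends.}\tag{15}
$$

*Part (a).* Choose $a=a'=Z^2L/4$. For $a\le w\le L^2$, (10) and (11) yield

$$
V(x)\ge2\sqrt{aL}\,(Z+o(1))-2a=(Z^2/2+o(1))L.
$$

The same holds at the right end. Together with (15) this covers $\mathcal D$, and Lemma 2 applies.

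*Part (b) when $Z>0$.* By symmetry, let $Z=Z_1$. For a small $\delta>0$, choose

$$
a=(Z_1+\delta)^2L/4,\qquad a'=(Z_2+\delta)^2L/4.
$$

By (13), both slopes are $-(2\delta+o(1))\sqrt L$. Using $E_a(w)\le4\sqrt{a\min\{w,a\}}$ in (11), together with (15), we get $V\ge-C\delta L$ on $\mathbb R$. At $x=0$, the sum in (11) has expectation $\rho$, so

$$
V(0)=2Z\sqrt{aL}-2a+o(L)\le(Z^2/2+o(1))L.
$$

Apply Lemma 3 at $x_0=0$, where $r=O(L)$. For $\delta$ small enough, (3) and (8) give $g\in\mathcal H_0$ with $g(0)=1$ and

$$
|g(x)|\le N^{Z^2/2+\varepsilon/4}(1+|x|)^{-2}.
$$

By Lemma 2 and (15), $g$ is smaller than every power of $N$ on $[L^2,N-L^2]$. Dividing by $\max_{\mathcal D}|g|\ge1$ proves (b), with $\int_{\mathcal D}g^2\le2L^2+1$.

*Part (b) when $Z=0$.* Almost surely on this event, $\pi c/2+\beta_j(1-s)<0$ for some $j$ and some $s\in(0,1)$. Say $j=1$, and take $a=a'=L^2$. By (9), the average of the sum in (11) over $w\in[N^s,N^s+1]$ is $O(\tau N^{s/4})$. Hence there is such a $w$ with $V(x)\le-\gamma\sqrt{wL}$, for some $\gamma>0$.

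Extend the sample by independent inputs to a Poisson size with mean $n+L^{1/4}\sqrt N$. With high probability, this adds between $0$ and $2L^{1/4}\sqrt N$ points. Let $V^+\ge V$ be the new potential. By (2), each added point increases $V(x)/\sqrt w$, and each slope, by $O(N^{-1/2})$ in expectation. These quantities thus change by $O_{\mathbb P}(L^{1/4})$. With high probability, therefore, $\min_{\mathbb R}V^+\le-N^{s/2}$, and by (13) both slopes of $V^+$ are below $-1$.

Lemma 5 also gives $V^+\ge V\ge-CL\sqrt w$ on the left half of $J$, and symmetrically on the right half. A minimizer $x_0$ of $V^+$ is thus at distance at least $N^s/(CL^2)$ from both ends, and Lemma 6 applies.

If $|\mathrm{Re}\,z-x_0|\ge21\ell$, then $\omega_z$ gives mass at least $1/2$ to $\{x:|x-x_0|\ge21\ell\}$. For such $z$ with $|\mathrm{Im}\,z|\le2$, (3) gives

$$
V^+(z)\ge V^+(x_0)+L^2/2-2\pi.
$$

Lemma 3 now provides $g\in\mathcal H_0$ with $g(x_0)=1$ and

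$$
|g(x)|\le CN^8e^{-L^2/2}(1+|x-x_0|)^{-2}\quad\text{for }|x-x_0|\ge21\ell+2.
$$

The remaining interval lies in $\mathcal D$ and has length $O(L^6)$. Dividing by $\max_{\mathcal D}|g|$ proves (b).

Finally, (a) and $\sup_{\mathbb R}|g|\le\|g\|$ give the upper bound on $p$, and (b) gives the lower bound. ∎

**Remark 1.** Formally setting $\beta_j=0$ in the exponent gives $\exp(-\pi^2(n-N)^2/(8N))$. To leading order in the exponent, this agrees with the classical prediction rate $\sin^n(\pi N/(2n))$ for equispaced inputs [9].

## VI. Confidence Bands in the Critical Window

### A. The Minimum-Norm Band

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\delta_0>0$. Assume A0 and A1, and let $\int_{\mathbb R\setminus\mathcal D}f_*^2\le N\delta_0/2$. Let $W$ be the width of the band (4). Under A2,*

$$
\frac{\ln W}{\ln N}\ \longrightarrow\ \frac{1-Z^2}2\quad\text{in distribution},
$$

*and, for every fixed $\varepsilon>0$,*

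$$
\mathbb P(W\le\varepsilon)\ \longrightarrow\ q(c,1).
$$

*For arbitrary $n,N\to\infty$, we have $W\to0$ in probability if and only if $(n-N)/\sqrt{N\ln N}\to\infty$.*

*Proof.* The mean of the $y_k^2$ is $N^{-1}\int_{\mathcal D}f_*^2+o(1)$, and $\|\bar f\|\le\|f_*\|$. Hence, with high probability,

$$
N\delta_0/4\le N\kappa-\|\bar f\|^2\le N(2+\delta_0).
$$

Thus $W$ is within constant factors of $\sqrt N\max_{\mathcal D}p$. Theorem 1 gives the first limit. The second follows because $Z$ has no atom at $1$.

Adding inputs can only decrease $p$. Moreover, $q(c,1)<1$ for every $c$, and $q(c,1)\to1$ as $c\to\infty$. Comparing with sample sizes that satisfy A2, along a subsequence if necessary, proves the last statement. ∎

The extra energy condition only keeps the root in (4) away from zero. The upper bounds on $W$ hold for every $f_*$ satisfying A1.

### B. Arbitrary Bands

A different method might exploit the bound $|f_*|\le1$, a very small $\delta_0$, or the fact that coverage is only required on average over the inputs. The next theorem determines what can be gained from all three.

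**Theorem 3.** *Assume A0 and A2. Let $N\delta_0=N^{2b+o(1)}$ for some $b\in\mathbb R$, and fix $\alpha\in(0,1)$ and $t>0$. Then*

$$
\inf_I\ \sup_{f_*}\ \mathbb P\big(W(I)>N^{-t}\big)\ \longrightarrow\ \Big(1-\alpha-q\big(c,\sqrt{2(b+t)_+}\,\big)\Big)_+,
$$

*where $I$ ranges over all bands of reliability $1-\alpha$, and $f_*$ over all functions satisfying A1.*

*Proof.* Write $z=\sqrt{2(b+t)_+}$.

*Upper bound.* Take the envelope of all interpolants that satisfy A1. This band always covers $f_*$. Its width is at most the supremum of $\max_{\mathcal D}|g|$ over those $g\in\mathcal H_0$ for which $g/2$ satisfies A1. This supremum depends only on the inputs.

By Lemma 1, all such $g$ satisfy $\sup_{\mathbb R\setminus\mathcal D}|g|\le N^{b+o(1)}$. By Theorem 1(a), the supremum therefore exceeds $N^{-t}$ on an event of probability at most $1-q(c,z)+o(1)$. Return the empty band on a part of this event having probability $\alpha$, or on all of it if its probability is smaller. The resulting band is reliable and attains the stated value.

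*Lower bound.* We construct a Gaussian prior that does not depend on the inputs. Let $\mathcal H_*$ be the Hilbert space of those $g\in\mathcal H$ for which

$$
\|g\|_*^2\doteq\int_{\mathcal D}g^2+\frac1{N\delta_0}\int_{\mathbb R\setminus\mathcal D}(1+d)^2g^2<\infty.
$$

If $\|g\|_*\le1$, then $g$, $xg$ and $(x-N)g$ belong to $\mathcal H$, with norms at most $N^C$. Applying Lemma 1 to these three functions gives

$$
|g|\le CL\ \text{ on }\mathcal D,\qquad|g|\le\frac{CL\sqrt{N\delta_0}}{1+d}\ \text{ on }\mathbb R\setminus\mathcal D.\tag{16}
$$

Let $f=L^{-2}\sum_j\zeta_je_j$, where $\{e_j\}$ is an orthonormal basis of $\mathcal H_*$ and the $\zeta_j$ are independent standard normal variables. The standard deviation of $L^2f(x)$ is $\sup\{|g(x)|:\|g\|_*\le1\}$, so it obeys (16). Hence the series converges in $\mathcal H$, and

$$
\mathbb E\|f\|^2\le N^C,\qquad\mathbb E\int_{\mathbb R\setminus\mathcal D}f^2\le\frac{CN\delta_0}{L^2}.
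$$

A union bound on a polynomially fine grid, with $|f'|\le\pi\|f\|$, shows that $\max_{\mathcal D}|f|\to0$ in probability. Thus $f$ satisfies A1 with high probability.

Given the data, $f(x)$ is Gaussian with standard deviation

$$
s(x)=L^{-2}\sup\{|g(x)|:g\in\mathcal H_0,\ \|g\|_*\le1\}.
$$

Let $x^*$ be the smallest maximizer of $s$ on $\mathcal D$, which is a function of the inputs. By Theorem 1(b), $N^ts(x^*)\to\infty$ in probability on $\{Z=0\}\cup\{Z<z\}$. This event has probability $1-q(c,z)$.

Given the data, an interval of length at most $N^{-t}$ contains $f(x^*)$ with probability at most $N^{-t}/s(x^*)$. A reliable band misses $f$ with probability at most $\alpha+o(1)$ under the prior. Therefore, under the prior,

$$
\mathbb P\big(W(I)>N^{-t}\big)\ge1-q(c,z)-\alpha-o(1),
$$

uniformly over reliable bands. The same bound, up to $o(1)$, then holds for some $f_*$ satisfying A1. ∎

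**Remark 2.** A fixed $\delta_0$ corresponds to $b=1/2$. By Theorem 2, the minimum-norm band then attains the optimal value, except for the term $\alpha$ that is gained by deliberately returning an empty band. Making $\delta_0$ polynomially small does not remove the window, since $q(c,z)\le q(c,0)<1$. Some values of (5) are listed below.

| $c$ | $0.5$ | $1$ | $1.5$ | $2$ |
|---|---|---|---|---|
| $q(c,1)$ | $0.14$ | $0.51$ | $0.83$ | $0.97$ |
| $q(c,0)$ | $0.32$ | $0.78$ | $0.96$ | $0.997$ |

### C. The Shape of the Band at the Nyquist Rate

Finally, let $(n-N)/\sqrt N\to\theta\in\mathbb R$. Then $c=0$, so the band is not uniformly narrow. We describe its width as a function of the input.

Let $\Omega_0$ and $G_0$ be the slit plane and the Green function of the interval $(0,1)$. For a Brownian bridge $B$, define

$$
h(\xi)\doteq\pi\theta\sqrt{\xi(1-\xi)}+\int_0^1G_0(\xi,y)\,\mathrm dB(y).
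$$

The set $\{y:G_0(\xi,y)>s\}$ is an interval of length at most $2e^{-s}$. The stochastic integral equals the integral over $s>0$ of the increments of $B$ on these intervals. As $B$ is Hölder continuous, this shows that $h$ is continuous and vanishes at $0$ and $1$.

Let $\mathcal R$ be the infimum of all nonnegative superharmonic functions on $\Omega_0$ that dominate $-h$ on $(0,1)$. In other words, $\mathcal R$ solves the *obstacle problem* with obstacle $-h$.

**Theorem 4.** *Assume A0 and $(n-N)/\sqrt N\to\theta$. Then, in distribution in $\mathcal L^1(0,1)$,*

$$
-\frac{\ln p(N\,\cdot)}{\sqrt N}\ \longrightarrow\ h+\mathcal R.
$$

*For every $\theta\in\mathbb R$, the limit is almost surely positive almost everywhere.*

*Proof.* Take $a=a'=L^2$, and identify $J$ with $(0,1)$, and $\Omega$ with $\Omega_0$, through $\xi=(x+a)/Q$. By the Komlós–Major–Tusnády theorem [17], the samples can be realized so that

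$$
\sup_{y\in\mathcal D}|M(y)-\sqrt nB(y/N)|=O_{\mathbb P}(L).
$$

By the modulus of continuity of $B$, we then have $M=\sqrt nB+O_{\mathbb P}(L^2)$, uniformly in the variable $\xi$.

Define $V^\flat$ by replacing $G$ with $\min\{G,L\}$ in the sum defining $V$. The truncated kernel has total variation $2L$. The decomposition (12) and the level-set formula for $h$ thus give $V^\flat/\sqrt N\to h$ uniformly. By (1),

$$
0\le V-V^\flat\le\sum_k\ln_+\frac2{|x-x_k|},
$$

and the right side has a bounded third moment. Hence $V/\sqrt N\to h$ in $\mathcal L^3(0,1)$, and $V/\sqrt N\ge h-o(1)$ uniformly.

Extend $p$ to complex arguments by its defining supremum, and put $u_N\doteq-(\ln p+V)/\sqrt N$. By the proof of Lemma 2, $pe^V$ is the supremum of the moduli of a family of analytic functions bounded by one. Thus $u_N$ is nonnegative and superharmonic. Since the map $x\mapsto(Nx+a)/Q$ tends to the identity, it suffices to prove that $u_N\to\mathcal R$ uniformly on $(0,1)$. Fix $\varepsilon>0$.

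*Lower bound.* Let $\delta<\xi<1-\delta$. Let $\omega$ be the harmonic measure at $\xi$ of the plane slit along $\mathbb R\setminus(\xi-\delta,\xi+\delta)$. Its density,

$$
\frac{\delta}{\pi|y-\xi|\sqrt{(y-\xi)^2-\delta^2}},\qquad|y-\xi|>\delta,
$$

belongs to $\mathcal L^{3/2}$. Using superharmonicity and $p\le1$ on the real line, we get

$$
u_N(\xi)\ge\int_0^1u_N\,\mathrm d\omega\ge-\int_0^1h\,\mathrm d\omega-o(1).
$$

For small $\delta$, the right side is at least $-h(\xi)-\varepsilon$ with high probability, uniformly in $\xi$. Also, $|h|\le\varepsilon$ within distance $\delta$ of the endpoints. Hence $u_N+\varepsilon$ dominates $-h$ on $(0,1)$, and so $u_N+\varepsilon\ge\mathcal R$.

*Upper bound.* The function $\varphi=(-h-\varepsilon)_+$ is continuous, with compact support in $(0,1)$. Its balayage [18] is the lower regularization of the infimum of its nonnegative superharmonic majorants. This is a Green potential $G_0\mu\le\mathcal R$, where $\mu$ is a finite measure on the support of $\varphi$. It dominates $\varphi$ outside a polar set, and hence everywhere, since a segment is not thin at any of its points.

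Put $\nu=\sum_k\delta_{x_k}+\sqrt N\mu$. With high probability, $V_\nu\ge-2\varepsilon\sqrt N$ on $\mathbb R$. The added measure changes the slopes by $O(1)$, so by (13) they remain below $-1$. Lemma 3 and (3) give

$$
\ln p\ge-V_\nu-2\varepsilon\sqrt N-CL\quad\text{on }J.
$$

Therefore $u_N\le\mathcal R+3\varepsilon$ with high probability.

*Positivity.* Fix $\xi\in(0,1)$. Every function in the definition of $\mathcal R$ is at least $-\int_0^1h\,\mathrm d\omega$ at $\xi$. Hence, for all small $\delta$,

$$
(h+\mathcal R)(\xi)\ge h(\xi)-\int_0^1h\,\mathrm d\omega=\pi\theta\delta+\int G_\delta(\xi,y)\,\mathrm dB(y),
$$

where $G_\delta$ is the Green function of $(\xi-\delta,\xi+\delta)$. Replacing $B$ by the underlying Brownian motion changes the integral by $O(\delta)$. After division by $\sqrt\delta$, the new integral has a nondegenerate centered normal law that does not depend on $\delta$. Its upper limit along $\delta=2^{-j}$ is at least one with positive probability, and therefore almost surely, by Blumenthal's zero-one law. Thus $(h+\mathcal R)(\xi)>0$ almost surely, and Fubini's theorem completes the proof. ∎

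## VII. Conclusions

In this paper the number of uniform random inputs needed for a uniformly narrow band was found to be the Nyquist number $N$ plus an excess on the scale $\sqrt{N\ln N}$. The limit law of the width in this window was computed for the minimum-norm band, and its exponent was shown to be optimal among all reliable bands. At the Nyquist rate itself, the shape of the band was described by a random obstacle problem.

The results are asymptotic, with error terms that vanish only on a logarithmic scale, and they concern exact observations of a function of one variable. The corresponding windows for noisy observations and for multivariate inputs are not addressed here.
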